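# LOWER BOUNDS FOR THE GRADIENT METHOD UNDER RENORMINGS OF THE GRAPH TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a closed unbounded operator in Hilbert space whose domain, with the graph topology, is compactly embedded. We prove that steepest descent with exact line search, in any uniformly convex norm within a factor $D$ of the usual graph norm, is in the worst case no faster than in a suitable inner product norm within a factor $4D$. For nearly steepest directions, the lower bound extends to every equivalent norm. The proof rests on the Borsuk–Ulam theorem, and the conclusion is false in the plane.

*2020 Mathematics Subject Classification.* Primary 65J10, 47A05; Secondary 46B03, 58E05.

*Key words and phrases.* Graph topology, steepest descent, closed unbounded operator, equivalent norm, rate of convergence, genus.

**1. Introduction.** Lee and Nashed [8], following Locker [9], proved that steepest descent in the graph topology produces a least-squares solution for every closed operator with closed range, densely defined or not. They work with an inner product, and for inner product norms the method is well understood. Its worst-case rate is given by Kantorovich's bound [5] and is approached by zigzags between two directions; see [1, 4, 10, 14]. For ranges that are not closed, see [11, 12].

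A topology does not determine a direction of steepest descent. The graph topology is also generated by $\|x\|+\|Mx\|$ and by many norms with no special structure, and each gives a different method. Our aim is to find how much can be gained by this choice. Let $D$ measure the distance from the norm of [8]. An inner product can improve the condition number by the factor $D^2$. We show that, for an unbounded operator with compactly embedded domain, no uniformly convex norm does better in the worst case than an improvement by $16D^2$ (Theorem 3.2 and Corollary 3.3). For norms depending only on $\|x\|$ and $\|Mx\|$, a similar bound holds without compactness (Theorem 3.4). We know of no earlier lower bound for general norms.

The bound does not follow from a comparison of condition numbers. In the plane, a norm with $D$ close to $1$ can reduce the number of steps to the order of its square root, from every starting point (Theorem 4.1). If the exact line search is abandoned, a norm with $D$ close to $1$ gives a polylogarithmic number of steps in any dimension (Theorem 4.2).

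For a general norm there is no spectral decomposition from which to build a zigzag. We obtain zigzags as almost critical points of an area functional. Extremal areas are a classical source of conjugate diameters [3], and critical point theory has been applied to double normals and to Auerbach bases in [7, 13]. The additional point here is that in infinite dimensions the symmetry of the functional also controls the *angle* of the zigzag.

The following notation is used throughout. Hilbert spaces are regarded as real. The operator $M$ from $H_1$ to $H_2$ is closed and linear, and $H:=\operatorname{Range}M$ is closed and nonzero. As in [8], $Y$ is $\operatorname{Dom}M$ with the norm
$$\|x\|_M:=(\|x\|^2+\|Mx\|^2)^{1/2},$$
$M_*:H_2\to Y$ is the graph topology adjoint, and $M^\#$ is the orthogonal generalized inverse. Put
$$\gamma:=\inf\{\|Mx\| : x\in \operatorname{Dom}M,\ x\perp\operatorname{Null}M,\ \|x\|=1\},\qquad \lambda:=\frac{\gamma^2}{1+\gamma^2}.$$
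Let $B:=M_*M$. Its restriction to the orthogonal complement of $\operatorname{Null}M$ is unitarily equivalent to $MM_*$ on $H$. Their common spectrum lies in $[\lambda,1]$ and contains $\lambda$. When $\dim H=\infty$, let $\lambda_e$ be the least point of their essential spectrum.

A norm $\nu$ on $\operatorname{Dom}M$ has *distortion at most* $D$ if, after multiplication by a constant,
$$\|x\|_M\le\nu(x)\le D\|x\|_M. \tag{1}$$
Given $g\in H_2$ and $x_0\in\operatorname{Dom}M$, let $\bar g$ be the orthogonal projection of $g$ on $H$. *Steepest descent in the norm* $\nu$ is the recursion
$$e_n:=Mx_n-\bar g,\qquad x_{n+1}=x_n-\frac{\langle e_n,My_n\rangle}{\|My_n\|^2}\,y_n, \tag{2}$$
where $y_n$ maximizes $\langle e_n,My\rangle$ subject to $\nu(y)=1$. It becomes stationary if $e_n=0$. For $\nu=\|\cdot\|_M$ this is the method of [8, Theorem 3.4]. If $y_n$ only attains at least $1-\delta$ times the maximum, we call it $\delta$-*steepest*. When $\nu$ is uniformly convex the maximizer is unique, and we put
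$$W_n(\nu):=\sup\{\|e_n\|/\|e_0\| : g\in H_2,\ x_0\in\operatorname{Dom}M,\ e_0\ne0\}.$$

**2. Zigzags for a convex body.** In this section $H$ is any infinite-dimensional Hilbert space, with unit sphere $S$. Let $K\subset H$ be a closed, bounded, convex, symmetric neighborhood of $0$. Write $\|\cdot\|_K$ for the norm with unit ball $K$, and put
$$h(e):=\max_{d\in K}\langle e,d\rangle,\qquad m:=\inf_S h>0.$$
Then $\|d\|_K\le\|d\|/m$.

Let $X$ be the set of linearly independent pairs $(u,v)\in S\times S$. We call $c:=\langle u,v\rangle$ the *cosine* of the pair. The pair is a $\delta$-*zigzag* for $K$ if
$$\langle u,u-cv\rangle\ge(1-\delta)\,h(u)\,\|u-cv\|_K \tag{3}$$
and the same holds with $u$ and $v$ interchanged. This notion is stable under small changes of $K$. If the ratio of two norms lies in $[\theta^{-1},\theta]$, then (3) for one implies (3) for the other with $(1-\delta)\theta^{-2}$ in place of $1-\delta$.

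Equip $S$ with the involution $z\mapsto-z$, and $X$ with the involution $(u,v)\mapsto(v,u)$. A map from either space into $\mathbb R^k$ is *odd* if it changes sign under the involution. A subset is *thin* if, for some finite $k$, there is a continuous odd map from the whole space into $\mathbb R^k$ with no zero on that subset. This is a form of finiteness of Krasnosel'skii's genus [6].

Subsets and finite unions of thin sets are thin. So are their preimages under continuous maps that commute with the involutions. By the Borsuk–Ulam theorem, a continuous odd map from a $k$-dimensional sphere into $\mathbb R^k$ has a zero. Hence $S$ is not thin, and
$$\rho:=\sup\{t : \{z\in S : h(z)\le t\}\text{ is thin}\}$$
satisfies $m\le\rho\le\sup_S h$.

For linearly independent $u,v\in H$ define
$$\Phi(u,v):=\log\frac{h(u)h(v)}{(\|u\|^2\|v\|^2-\langle u,v\rangle^2)^{1/2}},$$
and let $X_t:=\{p\in X:\Phi(p)\le t\}$. The function $\Phi$ is symmetric, is unchanged when $u$ or $v$ is rescaled, and is at least $2\log m$.

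**PROPOSITION 2.1.** *If $\varepsilon>0$ and $e^t=2(1+\varepsilon)^2m\rho$, then $X_t$ is not thin.*

PROOF. Choose $w\in S$ with $h(w)\le(1+\varepsilon)m$, and put $s:=m/\rho$. For $z\in S\setminus\{\pm w\}$, let $j(z)\in X$ be the pair obtained by normalizing $w+sz$ and $w-sz$. The map $j$ is continuous and commutes with the involutions. If $z\perp w$ and $h(z)\le(1+\varepsilon)\rho$, then $h(w\pm sz)\le2(1+\varepsilon)m$, so that
$$e^{\Phi(j(z))}\le\frac{4(1+\varepsilon)^2m^2}{2s}=e^t.$$

Suppose that a continuous odd map $f:X\to\mathbb R^k$ has no zero on $X_t$. Consider
$$z\longmapsto\Big(\langle z,w\rangle,\ \max\{0,1-2|\langle z,w\rangle|\}\,f(j(z))\Big),$$
with second component $0$ at $\pm w$. This map is continuous and odd on $S$, and it has no zero where $h(z)\le(1+\varepsilon)\rho$. That contradicts the definition of $\rho$. $\square$

**PROPOSITION 2.2.** *Assume that $h^2$ has a Lipschitz gradient and that $X_t$ is not thin. Then for every $\varepsilon>0$ the set $Z:=\{p\in X_t:\|\nabla\Phi(p)\|\le\varepsilon\}$ is not thin.*

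PROOF. At a point of $X$ with cosine $c$,
$$\nabla_u\Phi=\frac{\nabla h(u)}{h(u)}-\frac{u-cv}{1-c^2}, \tag{4}$$
and symmetrically for $\nabla_v\Phi$. On $X_t$ we have $1-c^2\ge m^4e^{-2t}$. Therefore $X_t$ is closed in $H\oplus H$, and $\nabla\Phi$ is bounded and Lipschitz on it. The same is true of every sublevel set.

The equation $p'=-\nabla\Phi(p)$ does not increase $\Phi$. It preserves $\|u\|$ and $\|v\|$, since $\Phi$ is invariant under rescaling. It thus defines continuous maps $U_\tau:X\to X$ for all times $\tau\ge0$, and these commute with the involution.

Choose $\tau>0$ so that $\nabla\Phi$ changes by at most $\varepsilon/2$ in time $\tau$ along every trajectory in $X_t$. If $p\in X_t\setminus Z$, then
$$\Phi(U_\tau p)\le\Phi(p)-\tau\varepsilon^2/4.$$
Since $\Phi\ge2\log m$, there is an integer $n$ such that
$$X_t\subset\bigcup_{i=0}^n U_{i\tau}^{-1}(Z).$$
If $Z$ were thin, so would be $X_t$. $\square$

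**THEOREM 2.3.** *Suppose that $R>0$ and that $h(z)\ge R\|z\|$ on a closed subspace of finite codimension. Let*
$$q<\frac{R^2-16m^2}{R^2+16m^2}.$$
*Then for every $\delta>0$ there is a $\delta$-zigzag for $K$ whose cosine exceeds $q$.*

PROOF. We first reduce to the case in which $h^2$ has a Lipschitz gradient. Replace $\|d\|_K$ by $(\|d\|_K^2+\eta\|d\|^2)^{1/2}$. The new function $h^2/2$ is the convex conjugate of a strongly convex function, and so has a Lipschitz gradient [2, Chapters 12 and 14]. As $\eta\to0$, the ratio of the new norm to the old tends uniformly to $1$, and so does the ratio of the support functions. The stability of (3) and the strict inequality for $q$ justify the reduction.

For $t<R$, the orthogonal projection onto the complement of the given subspace has finite rank and no zero on $\{z\in S:h(z)\le t\}$. Thus $\rho\ge R$.

Fix $0<\varepsilon<1$ and take $t$ as in Proposition 2.1. The two sets
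$$\{(u,v)\in X:h(u)\ne h(v)\},\qquad \{(u,v)\in X:h(u-v)\le(1-\varepsilon)\rho\|u-v\|\}$$
are thin. For the first, use the odd function $h(u)-h(v)$. The second is the preimage of a thin subset of $S$ under $(u,v)\mapsto(u-v)/\|u-v\|$. By Propositions 2.1 and 2.2, some $(u,v)\in Z$ belongs to neither set.

Write its cosine as $c=\cos2\varphi$, where $0<\varphi<\pi/2$. Then
$$2h(u)=h(u)+h(v)\ge h(u-v)>2(1-\varepsilon)\rho\sin\varphi.$$
Since $(u,v)\in X_t$, it follows that
$$\tfrac12(1-\varepsilon)^2\rho^2\tan\varphi\le\frac{h(u)h(v)}{\sin2\varphi}\le2(1+\varepsilon)^2m\rho.$$
Consequently
$$\tan\varphi\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\,\frac{4m}{R}.$$
As $c=(1-\tan^2\varphi)/(1+\tan^2\varphi)$, we have $c>q$ when $\varepsilon$ is small.

Finally, $\nabla h(u)\in K$ and $\langle u,u-cv\rangle=1-c^2$. From (4) and $\|\nabla\Phi\|\le\varepsilon$ we obtain
$$\frac{h(u)\|u-cv\|_K}{\langle u,u-cv\rangle}\le1+\frac{\varepsilon\sup_S h}{m}.$$
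The same holds with $u,v$ interchanged. For small $\varepsilon$ the pair is a $\delta$-zigzag. $\square$

**3. Steepest descent in equivalent graph norms.** We return to $M$ and a norm $\nu$ satisfying (1). Put
$$K:=\{My:\nu(y)\le1\}\subset H.$$
This set is weakly compact, and it is a neighborhood of $0$ in $H$ by the open mapping theorem. Its support function satisfies
$$D^{-1}\langle MM_*e,e\rangle^{1/2}\le h(e)\le\langle MM_*e,e\rangle^{1/2}\qquad(e\in H). \tag{5}$$
Multiplying $\nu$ by a constant changes neither the iterates nor the zigzags.

**PROPOSITION 3.1.** *Let $0<q<1$. Suppose that for every $\delta>0$ there is a $\delta$-zigzag for $K$ with cosine at least $q$.*

(i) *For every $\delta>0$ and $x_0\in\operatorname{Dom}M$, there are $g\in H$ and a sequence (2) with $\delta$-steepest directions such that $\|e_n\|\ge q^n\|e_0\|>0$ for all $n$.*

(ii) *If $\nu$ is uniformly convex, then $W_n(\nu)\ge q^n$ for all $n$.*

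PROOF. (i) Take such a zigzag $(u,v)$, with cosine $c$, and put $d:=u-cv$. Choose $y$ with $\nu(y)=1$ and $My=d/\|d\|_K$. By (3), $y$ is $\delta$-steepest for the residual $u$. Since $\langle u,d\rangle=\|d\|^2$, the step (2) replaces $u$ by $u-d=cv$. Likewise there is a $\delta$-steepest step that replaces $v$ by $cu$. For $g:=Mx_0-u$ we obtain the residuals $u,cv,c^2u,c^3v,\dots$.

(ii) For a unit vector $e\in H$, let $y(e)$ be the steepest direction. If $y$ is $\delta$-steepest for $e$, then $\nu((y+y(e))/2)\ge1-\delta/2$. Uniform convexity gives
$$\nu(y-y(e))\le\omega(\delta), \tag{6}$$
where $\omega$ is independent of $e$ and $\omega(\delta)\to0$ as $\delta\to0$. For another unit vector $e'$,
$$\langle e,My(e')\rangle\ge h(e')-\|e-e'\|\ge h(e)-2\|e-e'\|.$$
Since $h(e)\ge m$, (6) shows that $y(\cdot)$ is uniformly continuous. Also $\|My(e)\|\ge m$.

Let $T$ be the map $e_n\mapsto e_{n+1}$. By the preceding estimates it is uniformly continuous on the unit sphere. It is positively homogeneous and $\|Te\|\le\|e\|$, so it is a uniformly continuous map of the unit ball into itself.

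Take $\delta_j$-zigzags $(u_j,v_j)$ with $\delta_j\to0$ and cosines $c_j\ge q$. By (6) and the computation in (i),
$$Tu_j-c_jv_j\to0,\qquad Tv_j-c_ju_j\to0.$$
By induction, $T^nu_j-c_j^nu_j\to0$ for each even $n$, and $T^nu_j-c_j^nv_j\to0$ for each odd $n$. Hence $W_n(\nu)\ge\liminf_j\|T^nu_j\|\ge q^n$. $\square$

We come now to the principal result.

**THEOREM 3.2.** *Let $M$ be a closed linear operator with closed infinite-dimensional range, and let $D\ge1$.*

[I] *Assume that $16D^2\lambda<\lambda_e$, and put*
$$q_0:=\frac{\lambda_e-16D^2\lambda}{\lambda_e+16D^2\lambda}.$$
*Let $\nu$ be any norm on $\operatorname{Dom}M$ of distortion at most $D$.*

(i) *For every $0<q<q_0$, $\delta>0$ and $x_0\in\operatorname{Dom}M$, there are $g\in\operatorname{Range}M$ and a sequence (2) with $\delta$-steepest directions such that $\|e_n\|\ge q^n\|e_0\|>0$ for all $n$.*

(ii) *If $\nu$ is uniformly convex, then $W_n(\nu)\ge q_0^{\,n}$ for all $n$.*

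[II] *If $D^2\lambda\le1$, there is an inner product norm $\nu_D$ of distortion at most $D$ such that*
$$W_n(\nu_D)\le\Big(\frac{1-D^2\lambda}{1+D^2\lambda}\Big)^n\qquad(n\ge1).$$

PROOF. [I] By (5), $m\le\sqrt\lambda$. Let $0<\lambda'<\lambda_e$. The spectral subspace of $MM_*$ for $[\lambda',1]$ has finite codimension in $H$, and (5) gives $h(z)\ge D^{-1}\sqrt{\lambda'}\,\|z\|$ there. Given $0<q<q_0$, choose $\lambda'$ so close to $\lambda_e$ that Theorem 2.3 applies with $R=D^{-1}\sqrt{\lambda'}$. Proposition 3.1 yields (i), and (ii) follows on letting $q\to q_0$.

[II] Put $\phi(t):=\min\{D^2,\max\{1,t/\lambda\}\}$ and
$$\nu_D(x)^2:=\langle\phi(B)x,x\rangle_M.$$
Then (1) holds, and the steepest direction is a multiple of $\phi(B)^{-1}M_*e_n$. Therefore
$$\|e_{n+1}\|=\min_\alpha\|(I-\alpha C)e_n\|,\qquad C:=M\phi(B)^{-1}M_*.$$
The operator $C$ is selfadjoint on $H$. Its spectrum lies in $[\lambda,D^{-2}]$, because $t/\phi(t)$ maps $[\lambda,1]$ into that interval. Take $\alpha=2/(\lambda+D^{-2})$. $\square$

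**COROLLARY 3.3.** *Let $M$ be closed and unbounded, and suppose that the inclusion of $Y$ in $H_1$ is compact. If $16D^2\lambda<1$, then for all $n\ge1$,*
$$\frac{1-16D^2\lambda}{1+16D^2\lambda}\ \le\ \inf_\nu W_n(\nu)^{1/n}\ \le\ \frac{1-D^2\lambda}{1+D^2\lambda},$$
*where $\nu$ ranges over the uniformly convex norms of distortion at most $D$. Moreover, for every $D\ge1$ there is an inner product norm $\nu'$ of distortion at most $4D$ such that $W_n(\nu')\le W_n(\nu)$ for all these $\nu$ and all $n$.*

PROOF. If $\iota$ is the inclusion, then $B=I-\iota^*\iota$. Hence $\operatorname{Null}M$ is finite-dimensional and the range is automatically closed. Since $M$ is unbounded, the range is infinite-dimensional, and $\lambda_e=1$. Theorem 3.2 gives the inequalities. For the last assertion, apply [II] with $\min\{4D,\lambda^{-1/2}\}$ in place of $D$. $\square$

REMARKS. (i) For $D=1$, the bound in [II] is Kantorovich's factor $(1+2\gamma^2)^{-1}$ for the method of [8]. Some restriction on $D$ is necessary for a lower bound, since distortion $\lambda^{-1/2}$ permits convergence in one step.

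(ii) The corollary covers every unbounded closed restriction of a regular ordinary differential operator on a compact interval, with finitely or infinitely many side conditions. For example, take $Mx=x'$ on the functions $x\in H^1(0,1)$ satisfying
$$x(1)=(1+a)x(0),\qquad\int_0^1x(t)\cos2\pi t\,dt=0\qquad(a>0).$$
This operator is injective and nondensely defined in $L_2(0,1)$. The function $1+at$ shows that $\gamma\le a$. For fixed $D$ and small $a$, every uniformly convex norm of distortion at most $D$ therefore needs at least a constant times $(Da)^{-2}$ steps, in the worst case, to halve the residual.

Theorem 3.2 gives no lower bound when $\lambda_e\le16D^2\lambda$. For the customary graph norms this restriction can be removed, because they have enough symmetry to reduce the problem to a plane.

**THEOREM 3.4.** *Let $M$ be closed and unbounded, with closed range and $\gamma<1/2$. Let $\nu(x)=N(\|x\|,\|Mx\|)$, where $N$ is a norm on $\mathbb R^2$ with $N(a,b)=N(|a|,|b|)$ and $N(1,0)=N(0,1)=1$. Then conclusions (i) and (ii) of Proposition 3.1 hold with*
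$$q=\frac{1-4\gamma^2}{1+4\gamma^2}.$$

PROOF. The norm $N$ is nondecreasing in $|a|$ and $|b|$. By the minimal norm property of $M^\#$,
$$\|d\|_K=N(\|Ad\|,\|d\|)\qquad(d\in H),$$
where $A$ is the restriction to $H$ of $((M^\#)^*M^\#)^{1/2}$. The largest spectral point of $A$ is $1/\gamma$. The least is $0$, since $M$ is unbounded.

By the spectral theorem, $A$ can be approximated in operator norm by nonnegative operators having both $1/\gamma$ and $0$ as eigenvalues. A change of size $\eta$ in $A$ changes $\|d\|_K$ by at most $\eta\|d\|_K$. By the stability of (3), it suffices to find a $0$-zigzag with cosine at least $q$ when there are orthonormal $w,z$ with $Aw=w/\gamma$ and $Az=0$.

In that case $K$ is mapped into itself by the orthogonal projection onto the span of $w,z$, and the section of $K$ by this plane is symmetric in both axes. Choose $aw+bz\in K$, with $a,b>0$, so as to maximize $ab$. The first-order condition for this maximum gives
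$$\langle bw\pm az,d\rangle\le2ab\qquad(d\in K),$$
with equality at $d=aw\pm bz$.

Let $u,v$ be the normalizations of $bw+az$ and $bw-az$. Their cosine is $c=(b^2-a^2)/(b^2+a^2)$. The vectors $u-cv$ and $v-cu$ are positive multiples of $aw+bz$ and $aw-bz$, so $(u,v)$ is a $0$-zigzag. Taking $d=z$ gives $b\ge1/2$, while $aw+bz\in K$ gives $a\le\gamma$. Thus $c\ge q$. $\square$

**4. Two examples.** The first example shows that Corollary 3.3 has no counterpart in the plane. There an almost Euclidean norm can turn every zigzag toward the eigenvectors.

**THEOREM 4.1.** *Let $H_1=H_2=\mathbb R^2$ and $M=\operatorname{diag}(\gamma,1)$, with $0<\lambda\le1/16$. There is a uniformly convex norm $\nu$ of distortion at most $\exp(\sqrt\lambda/2)$ such that*
$$W_n(\nu)\le5\exp(-n\sqrt\lambda/4)\qquad(n\ge0).$$

PROOF. Use coordinates orthonormal for $\|\cdot\|_M$ in which $B=\operatorname{diag}(\lambda,1/2)$. Put $\eta:=\lambda^{1/4}\le1/2$ and $\beta:=\eta^2/\pi$. Let $p$ be the function of period $\pi/2$ given by
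$$p(\psi):=\beta-\tfrac12\max\{0,\eta-|\psi|\}\qquad(|\psi|\le\pi/4).$$
It has mean zero. Its primitive $P$ is therefore periodic, with oscillation at most $\beta\pi/2=\sqrt\lambda/2$. Put $f:=\arctan p$, and for a vector $r$ with polar angle $\psi$ define
$$\nu_*(r):=\|r\|_M\,e^{P(\psi)}.$$

The gradient of $\nu_*$ has polar angle $\psi+f(\psi)$. This angle increases strictly, since $f$ has Lipschitz constant at most $1/2$. The level curves of $\nu_*$ are consequently convex, symmetric and of class $C^1$, so $\nu_*$ is a smooth norm. Let $\nu$ be its dual. It is strictly convex, hence uniformly convex, and has the stated distortion. The steepest direction is $y_n=\nabla\nu_*(r_n)$, where $r_n:=M_*e_n$.

We may assume that the iteration has not terminated. The line search makes $r_{n+1}$ orthogonal to $y_n$. Let $\chi_0$ be the angle of $r_0$, and put $\chi_{n+1}:=\chi_n+f(\chi_n)$. Modulo $\pi$, the angles of $r_n$ and $y_n$ are then
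$$\chi_n+n\pi/2\qquad\text{and}\qquad\chi_{n+1}+n\pi/2.$$

The increasing map $\chi\mapsto\chi+f(\chi)$ fixes the points $\pm(\eta-2\beta)$ modulo $\pi/2$. Hence $\{\chi_n\}$ is monotone and stays between two consecutive fixed points. At distance more than $\eta$ from $(\pi/2)\mathbb Z$ it advances by $\arctan\beta$ per step. The indices thus form at most three consecutive runs. The middle run has length at most
$$1+\frac{\pi}{2\arctan\beta}\le1+5\eta^{-2}.$$
In each of the other two, $\chi_n$ stays within $\eta$ of a fixed multiple of $\pi/2$, so every second direction is within angle $\eta$ of the first axis. At least $(n-3-5\eta^{-2})/2$ of the first $n$ directions have this property.

Let $y_i$ be one of them, and put $y:=y_i/\|y_i\|_M$. Since $|p|\le1/4$,
$$\|My\|^2\le\lambda+\frac{\eta^2}2\le\frac34\eta^2,\qquad \langle r_i,y\rangle_M^2\ge\frac{16}{17}\|r_i\|_M^2\ge\frac{16}{17}\eta^4\|e_i\|^2.$$
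It follows that
$$\|e_{i+1}\|^2=\|e_i\|^2-\frac{\langle r_i,y\rangle_M^2}{\|My\|^2}\le(1-\eta^2)\|e_i\|^2.$$
No step increases the residual. Therefore
$$\|e_n\|\le\exp\big(-(n\eta^2-3\eta^2-5)/4\big)\|e_0\|\le5e^{-n\sqrt\lambda/4}\|e_0\|.\qquad\square$$

The second example shows that the lower bounds depend on the line search, and cannot be deduced from the directions alone. Its norm is modeled on the group penalties of [15].

**THEOREM 4.2.** *Let $M$ be closed with closed nonzero range, let $\varepsilon>0$, and put $J:=1+\lfloor\log_2(1/\lambda)\rfloor$. There is a uniformly convex norm $\nu$ of distortion at most $\sqrt{1+\varepsilon}$, and a rule for the step lengths along its steepest directions, with the following property. For all $g$, $x_0$ and $0<\eta<1$, one has $\|e_n\|\le\eta\|e_0\|$ whenever*
$$n\ge J(1+\log_2Q),\qquad Q:=\eta^{-1}(1+J/\varepsilon)\sqrt{J/\lambda}.$$

PROOF. Let $E_j$ be the spectral projector of $B$ for $(2^{-j},2^{1-j}]$, where $1\le j\le J$. These intervals cover $[\lambda,1]$. Define
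$$s(x):=\sum_{j=1}^J\|E_jx\|_M,\qquad\nu(x)^2:=\|x\|_M^2+\frac\varepsilon J\,s(x)^2.$$
The Cauchy–Schwarz inequality gives the bound on the distortion. The parallelogram law for the first term and the convexity of the second give uniform convexity.

Suppose that $r:=M_*e_n\ne0$. The maximizer $y$ of $\langle r,y\rangle_M-\nu(y)^2/2$ is a positive multiple of the steepest direction. Put $\tau:=\varepsilon s(y)/J$. The optimality condition is
$$r=y+\tau\sum_j\xi_j,$$
where $\xi_j\in\operatorname{Range}E_j$, $\|\xi_j\|_M\le1$, and $\xi_j=E_jy/\|E_jy\|_M$ if $E_jy\ne0$. Hence $y=\sum_j\theta_jE_jr$ with $\theta_j\ge0$, where we take $\theta_j=0$ if $E_jy=0$. Moreover,
$$\|E_jr\|_M>\tau\ \text{ if }\theta_j>0,\qquad\|E_ir\|_M\le s(y)+\tau=(1+J/\varepsilon)\tau\ \text{ for all }i. \tag{7}$$

Select an index $j$ maximizing $2^{1-j}\theta_j$, and set
$$x_{n+1}:=x_n-\alpha y,\qquad\alpha:=2^{j-1}/\theta_j.$$
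Each component $E_ir$ is multiplied by $I-\alpha\theta_iB$. This operator lies between $0$ and $I$ on $\operatorname{Range}E_i$, and between $0$ and $I/2$ when $i=j$. Thus neither the residual nor any component increases in norm, and the norm of the selected component is at least halved.

If $\|e_n\|>\eta\|e_0\|$, then (7) and $\|r\|_M\ge\sqrt\lambda\,\|e_n\|$ show that the selected component has norm greater than $\|e_0\|/Q$. Initially every component has norm at most $\|e_0\|$. Each index is therefore selected fewer than $1+\log_2Q$ times before the tolerance is reached. $\square$

REMARK. The norm of Theorem 4.2 uses spectral projectors and is not proposed for computation. Its role is comparative. For an operator as in Corollary 3.3, with $\varepsilon$ fixed and $\gamma$ small, its steepest directions halve the residual in $O(\log^2(1/\gamma))$ steps under the rule above. Under exact line search, the same norm requires a number of steps of order $\gamma^{-2}$ in the worst case.

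REMARK. We do not claim that the constant $16$ is best possible. We also leave open whether Corollary 3.3 holds for every unbounded closed operator with closed range, and whether Theorem 3.2[I] gives a bound for exactly steepest directions when the norm is not uniformly convex.
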